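# Optimal KKT Complexity for First-Order Multilevel Optimization with Nonconvex Lower Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deterministic first-order complexity of computing approximate Karush–Kuhn–Tucker (KKT) points of smooth optimization problems with any fixed number $k\ge2$ of levels. Every level may be nonconvex. We assume no constraint qualification, error bound or uniqueness of responses, and we fix no relaxation level.

We propose a lifted inexact penalty method (LIP), in which each level treats the multipliers of the levels below it as free variables. LIP computes an $\varepsilon$-KKT point with $O(\varepsilon^{-(3k+1)/2})$ gradient evaluations, independently of the dimension. It needs either an approximately feasible starting point or objectives that are bounded below with bounded initial values. In the first setting we prove a matching lower bound, so each additional level costs exactly a factor $\varepsilon^{-3/2}$. If higher derivatives are available, or the followers have bounded dimension, the complexity in both settings is $\Theta(\varepsilon^{-(k+1)})$. For problems with box constraints at every level, smoothness alone gives the bound $O(\varepsilon^{-2k})$.

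## 1 Introduction

Hierarchies with more than two levels arise in adversarially robust hyperparameter learning and in defender–attacker–defender models [11, 18]. Let $y=(y_1,\dots,y_k)$ with $y_j\in\mathbb R^{n_j}$. Level $j$ observes $y_{>j}$ and solves
$$
S_j(y_{>j})=\operatorname*{arg\,min}_{y_{\le j}}\ \{\,g_j(y):\ y_{<j}\in S_{j-1}(y_{\ge j})\,\},
$$
with no constraint when $j=1$. Level $k$ is the *leader*. The other levels are the *followers*, whose total dimension is $m=n_1+\dots+n_{k-1}$.

Even for linear data, global optimization of such problems climbs the polynomial hierarchy as $k$ grows [12]. Gradient methods therefore aim at stationarity. They usually assume that each follower's *reduced* objective, obtained by substituting the lower responses, is strongly convex. For $k\ge3$ this is hard to verify. A reduced objective is a composition with nonlinear response maps, and it can be nonconvex even if every $g_j$ is strongly convex in $y_j$.

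For $k=2$, Alcantara, Inoue and Takeda [1] dispense with lower-level convexity. They relax lower-level stationarity to a Moreau-gap constraint at a fixed level $\delta>0$. Under the constraint qualification ENNAMCQ, they compute an $\varepsilon$-KKT point of the relaxation with $\widetilde O(\varepsilon^{-3})$ evaluations.

Their penalized problem again has a Lipschitz gradient, so it can serve as the lower level of a further problem. This suggests a recursion, but two obstacles appear. A constraint qualification would be needed at every level. Moreover, the smoothness constant is squared at each step. Forcing a gradient below $\varepsilon$ through the Moreau gap of an $L$-smooth function takes a weight of order $L/\varepsilon^2$, which gives smoothness $L^2/\varepsilon^2$. This rough count leads to a cost of order $\varepsilon^{-2^k}$.

We therefore ask:

> *Can KKT points of nonconvex multilevel problems be computed without any regularity condition, and what is the exact price of each additional level?*

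### 1.1 Our approach and contributions

We keep the multipliers of each level as variables of the next one. The resulting KKT system is polynomial in these multipliers, and its degree grows by only one per level. No constraint qualification bounds the multipliers, so we bound them by the length of the optimization path. That length is $O(1/\varepsilon)$ regardless of the smoothness constants.

- **A method without regularity assumptions.** LIP takes $O(\varepsilon^{-(k+1)})$ iterations and $O(\varepsilon^{-(3k+1)/2})$ gradient evaluations (Theorem 8). To our knowledge, this is the first polynomial KKT guarantee for $k\ge3$ general nonconvex levels.
- **Matching lower bounds.** Both exponents are optimal for every $k$, in the settings specified in Theorem 9 and Corollary 10. In the instances behind the exponent $(3k+1)/2$, every follower has a unique optimal response.
- **Box constraints.** With a compact box at every level, $O(\varepsilon^{-2k})$ gradient evaluations suffice (Theorem 11).

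### 1.2 Related works

**Table 1.** Deterministic first-order guarantees. The solution concepts and smoothness assumptions differ between rows.

| Method | Levels | Follower assumption | Guarantee | Complexity |
|---|---|---|---|---|
| F²BA [5] | 2 | strongly convex | hypergradient | $\widetilde O(\varepsilon^{-2})$ |
| Wang–Ma [20] | $k$ | regular, e.g. strongly convex | hypergradient | $O(\varepsilon^{-2})$ |
| MEHA [15] | 2 | weakly convex | penalty stationarity, feasibility | $O(\varepsilon^{-4})$ |
| IVSP [1] | 2 | weakly convex, ENNAMCQ | KKT at fixed $\delta$ | $\widetilde O(\varepsilon^{-3})$ |
| **LIP** | $k$ | smooth | unrelaxed KKT | $\Theta(\varepsilon^{-(3k+1)/2})$ |
| **LIP on boxes** | $k$ | smooth | unrelaxed KKT | $O(\varepsilon^{-2k})$ |

The Moreau reformulation used in [1, 15] is due to Gao et al. [9]. It needs only Lipschitz gradients and allows general convex sets, whereas we need one more derivative per level. Our results for $k=2$ therefore do not contain those of [1]. Cao et al. [3] treat nonconvex simple bilevel problems without a constraint qualification. Gradient methods for more than two levels appear in [11, 17, 18, 20]. Replacing the followers of a trilevel problem by optimality conditions goes back at least to Bard [2].

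Several of our tools are known:

- Quadratic penalties from a feasible start avoid constraint qualifications in single-level problems [14].
- Prox-linear steps with accelerated inner solves are analyzed in [7].
- Projecting onto nonconvex complementarity sets follows [13].
- Our bookkeeping uses hyper-dual numbers [8].
- The lower bounds use zero-chains and resisting oracles [4], delays along a path graph [19], and amplification by an ill-conditioned follower [6].

The new ingredients are the control of nested multipliers and constructions that compound the amplification across levels without creating spurious KKT points.

## 2 Proposed method

### 2.1 Nested KKT reformulation

Set $z_1=y_1$ and $\mathcal L_1=g_1$. For $j\ge1$ define
$$
c_j=\nabla_{z_j}\mathcal L_j,\qquad u_{j+1}=(z_j,y_{j+1}),\qquad z_{j+1}=(u_{j+1},\lambda_j),\qquad \mathcal L_{j+1}=g_{j+1}+\langle\lambda_j,c_j\rangle .
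$$
Thus $\mathcal L_{j+1}$ is the Lagrangian for minimizing $g_{j+1}$ over $u=u_{j+1}$ subject to $c_j=0$, and
$$
c_{j+1}=\bigl(\nabla_u g_{j+1}+(D_uc_j)^\top\lambda_j,\ \ c_j\bigr). \tag{1}
$$
The equation $c_k=0$ contains the stationarity conditions of all levels. We call the coordinates of $z_j$ other than $y_{\le j}$ its *multipliers*.

### 2.2 Overview of the penalty model

We describe the stage that handles the leader. Write $u=u_k$, $c=c_{k-1}$ and $A=Dc(u)$, and set
$$
P(u)=g_k(y)+\frac\beta2\|c(u)\|^2,\qquad H=\omega I+\beta A^\top A,\qquad \|d\|_H^2=\langle d,Hd\rangle .
$$
The matrix $H$ models the large convex curvature of the penalty. The smaller weight $\omega$ covers the remaining nonlinearity. For a radius $\theta>0$, a *step* is a vector $d$ with
$$
\|d\|_H\le\theta,\qquad \langle\nabla P(u),d\rangle\le-2\theta^2 . \tag{2}
$$
A *certificate* is a vector $\lambda$ with
$$
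\|\nabla_u g_k+A^\top\lambda\|\le\tfrac34\varepsilon,\qquad \|\lambda\|\le\beta\varepsilon . \tag{3}
$$

### 2.3 Inexact evaluations

A Chebyshev approximation of $H^{-1}\nabla P$ yields either a step or a certificate. It uses only $c$, $\nabla g_k$ and products with $A$ and $A^\top$. Finite differences approximate each of these with a number of gradient evaluations that depends only on $k$. As usual in oracle complexity, arithmetic is exact. Appendix B.1 gives the routine.

### 2.4 Lifted inexact penalty method

The constants $L,\Delta,R$ are introduced in Section 3.1, and $C_k$ in Lemma 5. Set
$$
\Lambda=\frac{R+32\Delta+1}{\varepsilon},\quad K=C_kL\Lambda^{k-2},\quad \beta=\frac{32\Delta}{\varepsilon^2},\quad \omega=\beta\varepsilon K,\quad \theta=\frac{\varepsilon}{16\sqrt\omega}. \tag{4}
$$

**Algorithm 1 (LIP).** Given $u^0$, repeat for $t=0,1,\dots$:

1. Compute a step or a certificate at $u^t$.
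2. If the result is a certificate $\lambda$, return $z_k=(u^t,\lambda)$.
3. If the result is a step $d$, set $u^{t+1}=u^t+d$.

If no starting point is given, we build one level by level, with tolerances $\varepsilon_j=4^{j-k}\varepsilon$. Stage 1 runs gradient descent on $g_1(\cdot,0,\dots,0)$ from the origin until the gradient norm is at most $\varepsilon_1$. Stage $j$ runs Algorithm 1 on the lowest $j$ levels with $y_{>j}=0$. It starts from the previous output and $y_j=0$. The stages run one after another, so their costs add.

## 3 Theoretical guarantees

### 3.1 Assumptions and stationarity measures

For convenience all functions are $C^\infty$, but only the following bounds enter the estimates. Throughout, $L,\Delta\ge1$, $R\ge0$ and $0<\varepsilon\le1$.

**Assumption 1 (smoothness on a set $\Omega$).** For every $i$, every $2\le r\le k+2-i$ and every $y\in\Omega$,
$$
|D^rg_i(y)[v_1,\dots,v_r]|\le L
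$$
for all unit vectors $v_1,\dots,v_r$ of which at most two have a nonzero leader block.

For $k=2$ this says that both gradients, and the Jacobian of $\nabla_{y_1}g_1$, are Lipschitz. This is the standard smoothness assumption in bilevel optimization [10].

**Assumption 2 (start).** One of the following holds.

- **(W) Warm start.** We have $g_k\ge0$, and Assumption 1 holds within distance one of $\{g_k\le2\Delta\}$. A point $u^0$ is given with $g_k(y^0)\le\Delta$, with $\|c_{k-1}(u^0)\|\le\varepsilon/4$, and with multipliers of norm at most $R/\varepsilon$.
- **(C) Cold start.** Assumption 1 holds everywhere. For every $j$ we have $g_j\ge0$ and $g_j(y_{<j},0,\dots,0)\le\Delta$ for all $y_{<j}$.

A *first-order query* returns the values and gradients of all $g_j$ at one point. Constants in $O(\cdot)$ depend only on $k,L,\Delta,R$.

**Definition 3 (approximate KKT point).** A point $y$ is an *$\varepsilon$-KKT point* if there are multipliers for which $\|c_k(z_k)\|\le\varepsilon$.

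The residual is not scaled by the size of the multipliers. In the regular case, the definition recovers hypergradient stationarity.

**Proposition 4 (consistency).** Let $F_1=g_1$, and let $F_{j+1}$ be $g_{j+1}$ evaluated along the responses of levels $1,\dots,j$. Suppose that $F_j$ is strongly convex in $y_j$ for every $j<k$. Then $y$ is a $0$-KKT point if and only if $y_{<k}$ is the followers' response to $y_k$ and $\nabla F_k(y_k)=0$.

In general, Definition 3 asks the followers to be stationary, as the Moreau-gap constraint does. It does not ask them to be minimizers. See [16, 21] for the difference.

### 3.2 Basic convergence properties

**Lemma 5 (growth in the multipliers).** There is a constant $C_k\ge1$ with the following property. Suppose that Assumption 1 holds at $y$ and that the multipliers of $u$ have norm at most $\Lambda$, where $\Lambda\ge1$. Then $\|Dc(u)\|$ and $\|D^2c(u)\|$ are at most $C_kL\Lambda^{k-2}$.

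**Lemma 6 (cost of an iteration).** Assume (W). Suppose that $P(u)\le2\Delta$ and that the multipliers of $u$ have norm at most $\Lambda$. Let $\kappa=1+K/\varepsilon$. There is a routine that returns either a step after $O(\min\{m,\sqrt\kappa\})$ first-order queries, or a certificate after $O(\min\{m,\sqrt\kappa\log\kappa\})$ queries.

**Lemma 7 (descent and multiplier control).** Under (W), the iterates satisfy
$$
P(u^t)\le2\Delta-t\theta^2,\qquad \|c(u^t)\|\le\varepsilon/\sqrt8,\qquad \|u^t-u^0\|\le32\Delta/\varepsilon .
$$

The last bound does not involve $K$. This is why the choice (4) is not circular.

### 3.3 Complexity guarantees

**Theorem 8 (upper bound).** Under (W) or (C), LIP returns an $\varepsilon$-KKT point together with multipliers of norm $O(1/\varepsilon)$. It takes $O(\varepsilon^{-(k+1)})$ iterations and
$$
O\bigl(\min\{m,\ \varepsilon^{-(k-1)/2}\}\ \varepsilon^{-(k+1)}\bigr)
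$$
first-order queries. If a query returns all derivatives, one query per iteration suffices.

**Theorem 9 (lower bounds).** For every $k\ge2$ there are constants $L,\Delta,R$ such that the following hold for all sufficiently small $\varepsilon$ and every deterministic algorithm.

1. On some instance satisfying (C), with $n_1=\dots=n_{k-1}=1$, the algorithm needs $\Omega(\varepsilon^{-(k+1)})$ queries to output an $\varepsilon$-KKT point. This holds even if queries return all derivatives.
2. On some instance satisfying (W), in which every follower has a unique optimal response, the algorithm needs $\Omega(\varepsilon^{-(3k+1)/2})$ first-order queries.

In both parts the algorithm need not output multipliers, and multipliers of any size are allowed.

**Corollary 10 (optimal complexity).** Fix $k\ge2$ and sufficiently large $L,\Delta,R$. The dimension-free deterministic first-order complexity under (W) is $\Theta(\varepsilon^{-(3k+1)/2})$. With all derivatives, or with bounded $m$, the complexity is $\Theta(\varepsilon^{-(k+1)})$ under both (W) and (C).

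For trilevel problems the two rates are $\varepsilon^{-5}$ and $\varepsilon^{-4}$.

### 3.4 Box constraints

Now require $y_j\in Y_j$, where each $Y_j$ is a compact box. Let $N_Z$ denote the limiting normal cone to a closed set $Z$. Put $u_1=y_1$ and $Z_1=Y_1$, with $c_0$ and $\lambda_0$ void. Define $z_j=(u_j,s_j,\lambda_{j-1})$, where $s_j\in N_{Z_j}(u_j)$, and
$$
c_j=\bigl(\nabla_{u_j}g_j+(D_{u_j}c_{j-1})^\top\lambda_{j-1}+s_j,\ \ c_{j-1}\bigr),
$$
$$
u_{j+1}=(z_j,y_{j+1})\in Z_{j+1}:=\operatorname{gph}N_{Z_j}\times\mathbb R^{\dim c_{j-1}}\times Y_{j+1}.
$$
For $k=2$, the equation $c_2=0$ is the Mordukhovich stationarity system of the usual complementarity reformulation.

**Theorem 11.** Suppose that Assumption 1 and $0\le g_j\le\Delta$ hold within distance one of $Y_1\times\dots\times Y_k$. Then a point $z_k$ with $\|c_k(z_k)\|\le\varepsilon$, satisfying all the set constraints exactly, can be computed with $O(\varepsilon^{-2k})$ first-order queries. The arithmetic cost per query is linear in the dimension.

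## 4 Conclusion

Approximate KKT points of nonconvex multilevel problems can be computed without a constraint qualification, and the optimal exponent is linear in the number of levels. Two gaps remain. Under (C) with high-dimensional followers, we only know that the first-order exponent lies between $k+1$ and $(3k+1)/2$. We also do not know whether the exponent $2k$ is optimal on boxes.

## Appendix A. Mathematical preliminaries

### A.1 A closed form for the nested system

Let $\mathbb A$ be the commutative real algebra generated by $e_1,\dots,e_{k-1}$ subject to $e_i^2=0$. Let $\mathbb A_j$ be the subalgebra generated by $e_j,\dots,e_{k-1}$, so that $\mathbb A_k=\mathbb R$. Smooth functions extend to $\mathbb A$ by Taylor expansion about the constant term. The expansion is finite.

Write $e_{<j}=e_1\cdots e_{j-1}$, with $e_{<1}=1$. Every $a\in\mathbb A$ is a multilinear polynomial in $e_1,\dots,e_{j-1}$ over $\mathbb A_j$. We denote its coefficient of $e_{<j}$ by $[e_{<j}]a\in\mathbb A_j$. We abbreviate $\nabla_{y_j}$ to $\nabla_j$.

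**Lemma 12.** The coordinates of $z_k$ can be identified with the coefficients of vectors $\hat y_j\in\mathbb A_j^{n_j}$ whose constant terms are $y_j$. The coordinates of $c_k$ are then the coefficients of
$$
r_j=[e_{<j}]\sum_{i=1}^k e_{<i}\nabla_jg_i(\hat y)\in\mathbb A_j^{n_j},\qquad j=1,\dots,k. \tag{5}
$$

*Proof.* We first show that $\mathcal L_k=[e_{<k}]\sum_ie_{<i}g_i(\hat y)$. This is clear for $k=1$. To pass from $k$ to $k+1$, replace $z_k$ by $z_k+e_k\lambda_k$. The coefficient of $e_k$ in $\mathcal L_k(z_k+e_k\lambda_k)$ is $\langle\lambda_k,c_k\rangle$. The new summand $e_{<k+1}g_{k+1}(\hat y)$ equals $e_{<k+1}g_{k+1}(y)$. This proves the formula.

Now let $I\subseteq\{j,\dots,k-1\}$, and differentiate with respect to the coefficient of $\prod_{i\in I}e_i$ in $\hat y_j$. The result is the coefficient of the complementary monomial in $r_j$. ∎

### A.2 Proof of Lemma 5

Apply Lemma 12 to the lowest $k-1$ levels, with $y_k$ as a parameter. Each block of $c$ is a sum of $O_k(1)$ terms
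$$
D^l(\nabla_jg_i)(y)[v_1,\dots,v_l],\qquad i,j\le k-1,\quad 0\le l\le k-1-i. \tag{6}
$$
Here the $v$'s are multiplier blocks, regarded as directions with zero leader block. The bound on $l$ holds because only the generators $e_i,\dots,e_{k-2}$ survive multiplication by $e_{<i}$.

Differentiate (6) once or twice in $u$. The result involves derivatives of $g_i$ of order between $2$ and $k+2-i$, with at most two leader directions. These are applied to at most $k-2$ multiplier blocks. Assumption 1 now gives the bound. ∎

### A.3 Finite differences

By (6), each block of $c$, $Ad$ or $A^\top\lambda$ is a sum of $O_k(1)$ vectors of the form
$$
\Pi\,D^l(\nabla g_i)(y)[v_1,\dots,v_l],\qquad l\le k-i,
$$
where $\Pi$ is a block projection. Either no direction has a leader block, or one direction does and $\Pi$ removes the leader block.

Take the $l$-fold forward difference quotient of $\Pi\nabla g_i$ along $v_1,\dots,v_l$ with spacing $h$. It uses $2^l$ queries. It equals the average of the displayed vector over the points $y+h\sum_at_av_a$ with $t\in[0,1]^l$. If these points lie in $\Omega$, then by Assumption 1 the error is at most
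$$
Lh\Bigl(\sum_a\|v_a\|\Bigr)\prod_a\|v_a\| .
$$
Hence $c$, $Ad$ and $A^\top\lambda$ can be computed to any prescribed accuracy with $O_k(1)$ queries.

### A.4 Proof of Proposition 4

We show by induction on $j<k$ that $c_j(\cdot,y_{>j})$ has a unique zero, that this zero lies over the response, and that $D_{z_j}c_j$ is nonsingular there. For $j=1$ this follows from strong convexity.

Assume the statement for $j$. In (1), the equation $c_j=0$ determines $z_j$, and the rows belonging to $z_j$ determine $\lambda_j$. By implicit differentiation, the remaining rows then equal $\nabla_{j+1}F_{j+1}$.

The Jacobian of the eliminated equations is block triangular with nonsingular diagonal blocks. Its Schur complement is $\nabla^2_{j+1}F_{j+1}$. This proves the induction step when $j+1<k$. The same elimination with $j+1=k$ proves the proposition. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Lemma 6: computing a step or a certificate

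By Lemma 5 and (4), the spectrum of $H$ lies in $[\omega,\kappa\omega]$. For $0<\eta\le1/3$, Chebyshev approximation gives a polynomial $Q_\eta$ of degree $O(\sqrt\kappa\log(1/\eta))$ with $|1-tQ_\eta(t)|\le\eta$ on this interval. We first assume exact products with $A$ and $A^\top$.

Let $M=\frac34Q_{1/3}(H)$, so that $\frac12H^{-1}\preceq M\preceq H^{-1}$. Compute
$$
v=M\nabla P,\qquad \pi=\langle\nabla P,v\rangle^{1/2}.
$$
Since $MHM\preceq M$, we have $\|v\|_H\le\pi$.

*Case $\pi>5\theta$.* Return $d=-\theta v/(2\pi)$. Then $\|d\|_H\le\theta/2$ and $\langle\nabla P,d\rangle\le-\frac52\theta^2$, so (2) holds.

*Case $\pi\le5\theta$.* The vector $d^*=-H^{-1}\nabla P$ satisfies $\|d^*\|_H\le\sqrt2\,\pi<8\theta$. Take $\eta=1/(8\sqrt\kappa)$ and $\tilde d=-Q_\eta(H)\nabla P$, so that $\|\tilde d-d^*\|_H\le\eta\|d^*\|_H$. Return $\lambda=\beta(c+A\tilde d)$. Then
$$
\|\nabla_ug_k+A^\top\lambda\|=\|H(\tilde d-d^*)-\omega\tilde d\|\le\Bigl(\frac18+\frac98\Bigr)\sqrt\omega\,\|d^*\|_H\le\frac58\varepsilon .
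$$
The bound $P\le2\Delta$ gives $\|c\|\le\varepsilon/\sqrt8$, and $\omega\ge32K$ gives $\|A\tilde d\|\le\varepsilon/32$. Thus $\|\lambda\|\le\beta\varepsilon/2$, and (3) holds.

*Inexact products.* Both cases have slack, also when $\pi$ is slightly on the other side of $5\theta$. The routine consists of a fixed number of linear operations, an inner product, and a division by a number bounded away from zero. Its inputs are bounded in terms of $k,L,\Delta,R,\varepsilon$. In particular, $\|\nabla g_k\|\le2\Delta+L/2$, because $g_k\ge0$ on the unit ball around $y$. Hence one finite-difference spacing, depending only on these parameters, preserves (2) and (3).

The two cases use $O(\sqrt\kappa)$ and $O(\sqrt\kappa\log\kappa)$ products, respectively. Alternatively, $A$ has at most $2^km$ rows. It can be formed with $O(m)$ queries, after which the routine needs no further queries. ∎

### B.2 Lemma 7: descent and multiplier control

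We prove by induction that
$$
P(u^t)\le2\Delta-t\theta^2,\qquad \|u^t-u^0\|\le t\theta/\sqrt\omega . \tag{7}
$$
For $t=0$, we have $P(u^0)\le\Delta+\beta\varepsilon^2/32=2\Delta$.

Assume (7). Since $g_k\ge0$, we get $\|c(u^t)\|\le\varepsilon/\sqrt8$ and $t\le2\Delta/\theta^2$. Therefore
$$
\|u^t-u^0\|\le\frac{2\Delta}{\theta\sqrt\omega}=\frac{32\Delta}{\varepsilon}.
$$
On the unit ball around $u^t$, the multipliers thus have norm at most $\Lambda$, and Assumption 1 holds. By Lemma 5, $K$ bounds $Dc$, $D^2c$ and $\nabla^2g_k$ on this ball.

Let $d$ be a step. Then $\|d\|\le\varepsilon/(16\omega)$, and
$$
c(u^t+d)=c+Ad+E,\qquad \|E\|\le K\|d\|^2/2 .
$$
Both $\|Ad\|$ and $\|E\|$ are at most $\varepsilon/16$, so $\|c+Ad\|+\|E\|/2\le\varepsilon/2$. Consequently,
$$
\begin{aligned}
P(u^t+d)&\le P(u^t)+\langle\nabla P,d\rangle+\frac\beta2\|Ad\|^2+\frac K2\Bigl(1+\frac{\beta\varepsilon}2\Bigr)\|d\|^2\\
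&\le P(u^t)+\langle\nabla P,d\rangle+\frac12\|d\|_H^2\\
&\le P(u^t)-\theta^2 .
\end{aligned}
$$
This proves (7) for $t+1$, and with it the lemma. ∎

### B.3 Theorem 8: overall complexity

Assume (W). By Lemma 7, the number of steps is at most
$$
\frac{2\Delta}{\theta^2}=\frac{2^{14}\Delta^2K}{\varepsilon^3}=O(\varepsilon^{-(k+1)}).
$$
At termination, (1) and (3) give
$$
\|c_k\|^2\le\Bigl(\frac9{16}+\frac18\Bigr)\varepsilon^2<\varepsilon^2 .
$$
The returned multipliers have norm at most $(R+64\Delta)/\varepsilon$. Since $\kappa=O(\varepsilon^{-(k-1)})$, Lemma 6 gives the query bound. The certificate is computed only once, so its logarithm is absorbed. If all derivatives are available, one query determines $c$ and $A$ through (6).

Assume (C). Stage 1 costs $O(\varepsilon^{-2})$ queries. For $j\ge2$, the lowest $j$ levels with $y_{>j}=0$ satisfy (W) at tolerance $\varepsilon_j$, with constants $R_2=0$ and $R_{j+1}=4(R_j+64\Delta)$. Apply the first part to each stage and add the costs. ∎

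### B.4 Theorem 11: box constraints

*Projections.* Each $Z_j$ is a product of sets of dimension $O_k(1)$, and each factor is a union of $O_k(1)$ closed axis-parallel boxes, possibly unbounded. To see this, note that normal cones factor over products. The regular normal cone to such a union is an axis-parallel cone, and it is constant on the cells of a finite grid. The closure of its graph is therefore again such a union. Hence a projection onto $Z_j$ takes linear time.

*Derivative bounds.* By induction, each block of $c_j$ is a sum of terms of two kinds. The first kind is (6), with $j$ in place of $k-1$. The second kind is a single block of some $s_i$ or $\lambda_i$. So Lemma 5 and Appendix A.3 remain valid, where the multipliers are the $\lambda_i$.

*Stage $j$.* Abbreviate $\varepsilon_j$ to $\varepsilon$. Start from the previous output and any point of $Y_j$, and keep the higher variables fixed in their boxes. Use $P,\beta,\Lambda,K$ as above, with $j$ in place of $k$. For $j=1$, take $P=g_1$ and $K=L$. Initially $P\le2\Delta$.

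Let $\ell=4\beta K^2$. Choose $G$ with $\|G-\nabla P(u)\|\le\varepsilon/32$, and set
$$
u^+\in\operatorname{Proj}_{Z_j}\bigl(u-G/(2\ell)\bigr),\qquad d=u^+-u .
$$
Suppose that $P(u)\le2\Delta$ and that the multipliers of $u$ have norm at most $2\Lambda-1$. After enlarging $C_k$ by a factor $2^k$, the constant $K$ is valid on the unit ball around $u$. On this ball,
$$
\|\nabla^2P\|\le K+\beta K^2+\beta K(1+K)\le\ell .
$$
We also have $\|G\|\le\Delta+K+\beta K+1\le\ell$. The projection gives $\langle G,d\rangle+\ell\|d\|^2\le0$. Hence $\|d\|\le1$ and
$$
P(u^+)\le P(u)-\frac\ell2\|d\|^2+\frac\varepsilon{32}\|d\| .
$$

Continue while $\|d\|>\varepsilon/(8\ell)$. Each such step lowers $P$ by at least $\varepsilon\|d\|/32$. The total path length is thus at most $64\Delta/\varepsilon$, which maintains the multiplier bound. The number of steps is $O(\ell/\varepsilon^2)=O(\varepsilon^{-2k})$.

At the first shorter step, return $u^+$ together with
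$$
s_j=-G-2\ell d\in N_{Z_j}(u^+),\qquad \lambda_{j-1}=\beta c_{j-1}(u^+).
$$
The first block of $c_j$ has norm at most $3\ell\|d\|+\varepsilon/32<\varepsilon/2$. The second has norm at most $\varepsilon/\sqrt8+K\|d\|<\varepsilon/2$. The slack absorbs the finite-difference error in $\lambda_{j-1}$. The returned multipliers are $O(1/\varepsilon)$, so the next stage can start. ∎

## Appendix C. Proofs of the lower bounds

Fix a smooth function $\tau$ with $\tau(t)=t$ on $[-4,4]$, $|\tau|\le5$ and $|\tau'|\le1$, whose derivative has compact support. In this appendix, $C$ denotes constants that depend only on $k$.

### C.1 Theorem 9(1): arbitrary derivatives

Let $\alpha=\varepsilon$, $\Gamma=\alpha^{1-k}$ and $x=y_k$. We use the following case of [4, Theorem 1].

> For every deterministic algorithm with access to all derivatives, there is a smooth $\Phi$ with $|\Phi|\le1$ and $\|\nabla^2\Phi\|\le\Gamma$ on which finding a point with $\|\nabla\Phi\|\le2\varepsilon$ takes $\Omega(\Gamma/\varepsilon^2)$ queries.

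The theorem in [4] is stated with a bound on $\Phi(0)-\inf\Phi$. The two-sided bound also holds, because their hard function is a rescaled sum of uniformly bounded links.

Define
$$
g_1=\frac\alpha2y_1^2-\alpha^{k-1}\Phi(x)\prod_{i<k}\tau(y_i)+5^k,
$$
$$
g_j=\frac\alpha2y_j^2-\tau(y_{j-1})+5\quad(1<j<k),\qquad g_k=5-\tau(y_{k-1}).
$$
Since $\|\nabla\Phi\|\le2\sqrt\Gamma$, condition (C) holds with constants depending only on $k$. One query to $\Phi$ answers one query to this problem. It remains to show that every $\varepsilon$-KKT point satisfies $\|\nabla\Phi(x)\|\le2\varepsilon$.

Set $W_i=\alpha\tau(\hat y_i)$ for $i<k$. Formula (5) becomes
$$
r_j=\alpha\hat y_j-\tau'(\hat y_j)\Bigl(e_j+\alpha\Phi(x)\,[e_{<j}]\prod_{i\ne j}W_i\Bigr)\qquad(j<k), \tag{8}
$$
$$
r_k=-\Bigl([e_{<k}]\prod_iW_i\Bigr)\nabla\Phi(x). \tag{9}
$$
Every coefficient of these residuals has norm at most $\alpha$. We prove the following by induction on $t=0,\dots,k-1$.

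> $(I_t)$: $|y_j|\le3$ for $j\le t$. For every $j<k$, the coefficients of $W_j-e_j$ on monomials in $e_1,\dots,e_t$ are $O(\alpha)$.

Statement $(I_0)$ follows from $|\tau|\le5$. Assume $(I_{t-1})$. The coefficient of the monomial $e_{<t}$ in $\prod_{i\ne t}W_i$ is
$$
(1+O(\alpha))\prod_{t<i<k}\alpha\tau(y_i).
$$
For small $\alpha$, its absolute value is at most $2$. The constant term of (8) with $j=t$ then gives $|y_t|\le3$. Hence $\tau(\hat y_j)=\hat y_j$ and $\tau'(\hat y_j)=1$ for all $j\le t$, and (8) reads
$$
W_j-e_j=r_j+\alpha\Phi(x)\,[e_{<j}]\prod_{i\ne j}W_i\qquad(j\le t). \tag{10}
$$

Let $X$ be the largest absolute value of a coefficient of any $W_j-e_j$ on a monomial whose largest index is $t$. Only $j\le t$ can contribute. When such a monomial arises in a product, exactly one factor supplies $e_t$, and the other factors supply coefficients bounded by $(I_{t-1})$. Thus (10) gives
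$$
X\le\alpha+C\alpha(1+X).
$$
For small $\alpha$ this implies $X=O(\alpha)$, which proves $(I_t)$.

By $(I_{k-1})$, the scalar factor in (9) is $1+O(\alpha)\ge1/2$. Hence $\|\nabla\Phi(x)\|\le2\varepsilon$. ∎

### C.2 Simulating a composite problem

From now on, $\alpha=2\varepsilon\le1/2$ and $\Gamma=\alpha^{1-k}$. Let $\Psi$ be a smooth vector-valued map with
$$
\Psi(0)=0,\qquad \|D\Psi\|\le C\Gamma,\qquad \|D^2\Psi\|\le C\Gamma .
$$
Let $\varphi\ge0$ be a smooth function on its target space, with $\varphi(0)$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$ at most $C$.

The leader controls $y_k=(x,p)$. For $k\ge3$, level $k-1$ controls $(w,b)$, and $y_1,\dots,y_{k-2}$ are scalars. Here $p$ and $w$ lie in the target space of $\Psi$, and $b$ is a scalar. Put
$$
\zeta=\alpha^{k-1}(p-\Psi(x)),\qquad \psi=\frac\alpha2\|w\|^2+\alpha\langle w,p-\Psi(x)\rangle,
$$
$$
\sigma=\alpha^{k-2}(b-\psi)=\alpha^{k-2}b-\frac{\alpha^{k-1}}2\|w\|^2-\langle w,\zeta\rangle .
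$$
The objectives are
$$
\begin{aligned}
g_1&=\tfrac\alpha2y_1^2-y_1\cdots y_{k-2}\,\sigma,\\
g_j&=\tfrac\alpha2y_j^2-y_{j-1}\qquad(2\le j\le k-2),\\
g_{k-1}&=b-y_{k-2}+\tfrac12y_{k-2}^2,\\
g_k&=\varphi(w+p)+\|y_{<k}\|^2+\|\zeta\|^2 .
\end{aligned}
$$
For $k=2$, take $y_1=w$, $g_1=\psi=\frac\alpha2\|w\|^2+\langle w,\zeta\rangle$, and the same $g_k$.

**Lemma 13.** This problem has the following properties.

1. Every follower has a unique optimal response.
2. Condition (W) holds, with constants depending only on $k$ and a starting point independent of $\Psi$.
3. At every $\varepsilon$-KKT point, $\|w+p-\Psi(x)\|\le1$, and for all $\xi$,
$$
|\langle\nabla\varphi(w+p),D\Psi(x)\xi\rangle|\le\varepsilon\bigl(\|\xi\|+\|D\Psi(x)\xi\|\bigr). \tag{11}
$$

*Proof of (1).* For $j\le k-2$, induction shows that the reduced objective of level $j$ is
$$
\frac\alpha2y_j^2-\alpha^{1-j}y_j\cdots y_{k-2}\,\sigma .
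$$
It has a unique minimizer, and in particular $y_{k-2}=b-\psi$. The reduced objective of level $k-1$ is then $\psi+\frac12(b-\psi)^2$. Its unique minimizer is $w=\Psi(x)-p$, $b=\psi$. For $k=2$, the function $g_1$ is strongly convex in $w$.

*Proof of (2).* We have $g_k\ge0$ and $g_k(0)\le C$. The first two derivatives of $\zeta$ are bounded by $C$. Within distance one of $\{g_k\le2\Delta\}$, both $y_{<k}$ and $\zeta$ are bounded. The followers' objectives are polynomials in these quantities, with dimension-free bounds. So Assumption 1 holds there.

Take $y^0=0$. For $k=2$ this gives $c_1=0$. For $k\ge3$, apply Lemma 12 to the lowest $k-1$ levels, and choose $\hat y_j=e_j/\alpha$ for $j\le k-2$. Since $\sigma=0$ and $e_{k-2}\hat y_{k-2}=0$, we get
$$
r_j=\alpha\hat y_j-e_j=0\qquad(j\le k-2).
$$
The $w$-component of $r_{k-1}$ vanishes because $\nabla_w\sigma=0$. Its $b$-component is
$$
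1-\alpha^{k-2}[e_{<k-1}](\hat y_1\cdots\hat y_{k-2})=0 .
$$
Thus $c_{k-1}(u^0)=0$, with multipliers of norm at most $k/\varepsilon$.

*Proof of (3).* For $k\ge3$, the function $\mathcal L_{k-1}-b$ depends on $(w,b)$ only through $\sigma$. The direction
$$
(\delta w,\delta b)=(\xi,\langle\nabla_w\psi,\xi\rangle)
$$
leaves $\sigma$ unchanged to first order. The derivative of $\mathcal L_{k-1}$ along it is therefore $\langle\nabla_w\psi,\xi\rangle$. Since $\|c_{k-1}\|\le\varepsilon$, we obtain $\|\nabla_w\psi\|\le\varepsilon(1+\|\nabla_w\psi\|)$, and hence $\|\nabla_w\psi\|\le\alpha$. For $k=2$ this bound is immediate. It says that $\|w+p-\Psi(x)\|\le1$.

Similarly, $\mathcal L_k-\varphi(w+p)$ depends on $(x,p)$ only through $\zeta$. Differentiating $\mathcal L_k$ along $(\delta x,\delta p)=(\xi,D\Psi(x)\xi)$ gives (11). ∎

Part (3) uses no bound on the multipliers. This rules out spurious KKT points supported by very large multipliers.

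### C.3 Theorem 9(2): gradients only

**The instance.** Set
$$
\gamma=8\varepsilon,\qquad a=\gamma/\Gamma,\qquad T=\lfloor\Gamma/\gamma^2\rfloor,\qquad q=\lfloor\sqrt\Gamma\rfloor .
$$
Write $x=(x^1,\dots,x^T)$ with $x^i\in\mathbb R^{3q}$. Let $B$ list the consecutive differences $x^i_{l+1}-x^i_l$ within each block, so that $\|B\|\le2$. Define scaled sums over the first and last thirds of each block:
$$
\mu_i=\frac1{a\sqrt q}\sum_{l\le q}x^i_l,\qquad \nu_i=\frac1{a\sqrt q}\sum_{l>2q}x^i_l .
$$
The linear functionals $a\mu_i$ and $a\nu_i$ are orthonormal.

Fix two smooth functions:

- $\eta:\mathbb R\to[0,1]$ equals $1$ near zero and vanishes outside $(-1,1)$.
- $\chi$ has compact support, satisfies $\chi(t)=t$ near zero and $|\chi|\le1$, and is small enough that $\sup|\chi|\cdot\sup|\eta'|\le1/2$.

With the convention $\nu_0=1$, set
$$
\Phi(x)=\gamma a\sum_{i=1}^T\bigl[\nu_i-\mu_i-\tau(\nu_i)+\chi(\mu_i)\eta(\nu_{i-1})\bigr],\qquad \Psi(x)=(\Phi(x),\ \Gamma Bx).
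$$
Then $\Psi(0)=0$, $\|\nabla\Phi\|\le C\gamma\sqrt T\le C\sqrt\Gamma$, and $\|\nabla^2\Phi\|\le C\gamma/a=C\Gamma$.

Choose a smooth $\varrho\ge0$ with bounded first and second derivatives and with $\varrho(t)=t+1$ for $t\ge0$. Define
$$
\varphi(t,v)=\varrho\bigl(t+2\sqrt{1+\|v\|^2}+9\bigr).
$$
Lemma 13 applies to this pair $(\Psi,\varphi)$.

**Every $\varepsilon$-KKT point has $|\nu_T|\ge1$.** By Cauchy–Schwarz,
$$
a|\nu_i-\mu_i|\le\sqrt2\,q\,\|(Bx)^i\| .
$$
Since $\gamma aT\le1$ and $\gamma q\sqrt T\le\Gamma$, it follows that
$$
\Phi(x)\ge-6-\sqrt2\,\Gamma\|Bx\| .
$$
At an $\varepsilon$-KKT point, the vector $(t,v)=w+p$ is within distance one of $\Psi(x)$. Therefore
$$
t+2\sqrt{1+\|v\|^2}+9\ \ge\ (\Phi(x)-1)+2(\Gamma\|Bx\|-1)+9\ \ge\ 0,
$$
and so $\partial_t\varphi(w+p)=1$.

Suppose that $|\nu_T|<1$. Let $i\ge1$ be the first index with $|\nu_i|<1$. Let $\xi$ equal $1/\sqrt{3q}$ on block $i$ and zero elsewhere. Then $\|\xi\|=1$ and $B\xi=0$, so (11) gives
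$$
|\langle\nabla\Phi,\xi\rangle|\le2\varepsilon .
$$
On the other hand, $\eta(\nu_{i-1})=0$ and $\tau'(\nu_i)=1$. Hence
$$
\langle\nabla\Phi,\xi\rangle=\frac\gamma{\sqrt3}\bigl[-1+\chi(\mu_{i+1})\eta'(\nu_i)\bigr]\le-\frac\gamma{2\sqrt3}<-2\varepsilon,
$$
where the second term in the bracket is absent if $i=T$. This is a contradiction.

**Information advances one unit of depth per query.** Give the coordinate $x^i_l$ the depth
$$
(i-1)(q+2)+1+\min\{\max\{l-q,0\},\,q+1\}.
$$
Give each row of $B$ the larger of the depths of its two endpoints. The first third of block $i$ has depth $(i-1)(q+2)+1$, and its last third has depth $i(q+2)$. Thus $\nu_T$ depends only on coordinates of depth $N=T(q+2)$.

Suppose that $x$ is supported on depths at most $t-1$. Then $Bx$ is supported on depths at most $t$. Also, $B^\top$ does not increase the maximal depth of a vector.

The gradient $\nabla\Phi(x)$ is supported on depths at most $t$ as well. Indeed:

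- On a last third of depth greater than $t$, we have $\nu_i=0$. The derivative vanishes because $\tau'(0)=1$ and $\eta'(0)=0$.
- On a first third of depth greater than $t$, we have $i\ge2$ and $\mu_i=\nu_{i-1}=0$. The derivative vanishes because $\chi'(0)\eta(0)=1$.
- The function $\Phi$ does not depend on the middle thirds.

**The resisting oracle.** Replace $\Psi$ by
$$
\Psi_{U,V}(x)=\bigl(\Phi(U^\top x),\ \Gamma VBU^\top x\bigr),
$$
where $U$ and $V$ have orthonormal columns and $3qT+2N$ rows each. The columns inherit the depths defined above. All previous estimates are unchanged, with $U^\top x$ in place of $x$ and $U\xi$ in place of $\xi$.

The answer to a first-order query depends on $\Psi_{U,V}$ only through
$$
\Psi_{U,V}(x),\qquad D\Psi_{U,V}(x)^\top w,\qquad D\Psi_{U,V}(x)^\top\zeta .
$$
Count the algorithm's output as a query. After query $t\le N$ is issued, choose the columns of depth $t$ as follows.

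- Take the columns of $U$ orthogonal to the earlier columns and to every $x$ queried so far.
- Take the columns of $V$ orthogonal to the earlier columns and to every $w$ and $p$ queried so far, with the first coordinate removed.

The number of rows makes these choices possible. In the rotated coordinates, query $t$ is then supported on depths at most $t-1$. By the preceding paragraph, its answer involves only columns of depth at most $t$. So every answer is consistent with the completed instance.

All of the first $N$ queries have $\nu_T=0$, and none of them is an $\varepsilon$-KKT point. Finally,
$$
N=T(q+2)=\Omega(\Gamma^{3/2}\varepsilon^{-2})=\Omega(\varepsilon^{-(3k+1)/2}).\qquad∎
$$

### C.4 Proof of Corollary 10

Theorems 8 and 9 give every assertion except the lower bound $\Omega(\varepsilon^{-(k+1)})$ under (W). For this bound, consider the instances of Appendix C.1. Their followers are scalar, so stages $1,\dots,k-1$ produce a warm start with $O(\varepsilon^{-k})$ queries. This cost is of lower order, and therefore the lower bound under (C) transfers to (W). ∎
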